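# Subtraction-Free Attention Costs $n\cdot\exp(\Theta(B^4/\log n))$

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention maps matrices $Q,K,V\in[-B,B]^{n\times d}$ to $PV$, where $P$ is the row-wise softmax of $QK^\top/d$. For $d=O(\log n)$, Alman and Song approximate it in time $n^{1+o(1)}$ when $B=o(\sqrt{\log n})$. They also prove conditional hardness when $B$ is a large multiple of $\sqrt{\log n}$.

We ask how small the $n^{o(1)}$ overhead can be, and how fast it grows with $B$. We answer this for linear circuits that apply an approximation of $P$ with little cancellation. This class contains the polynomial method, sparse attention, positive random features and their compositions. For $B\le\sqrt{2\ln n}$ we prove the following.

- If $d=\Omega(\log n)$, such circuits need size $n\exp(\Omega(B^4/\log n))$, even at constant error. The bound is unconditional and allows any depth and any preprocessing of $Q$ and $K$.
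- In every dimension, size $n\exp(O(B^4/\log n))\operatorname{polylog}n$ suffices for error $1/\operatorname{polylog}n$. A randomized algorithm runs in this time per column of $V$.

Thus quasi-linear size is possible exactly when $B=O((\log n\log\log n)^{1/4})$, and almost linear size exactly when $B=o(\sqrt{\log n})$. A second construction shows that, for $d=\omega(\log n)$, the size becomes $n^{2-o(1)}$ exactly at $B=\sqrt{2\ln n}$.

## 1 Introduction

An attention layer replaces each of $n$ tokens by a weighted average of $n$ value vectors. Evaluating all $n^2$ weights dominates the cost of running a transformer on a long input. Alman and Song [AS23] showed that the size of the input entries governs whether this cost can be avoided. We use their formulation.

**Definition 1.1** (Approximate attention, $\mathsf{AAttC}(n,d,B,\epsilon)$). The input is $Q,K,V\in[-B,B]^{n\times d}$. Let
$$A:=\exp(QK^\top/d),\qquad D:=\operatorname{diag}(A\mathbf 1_n),\qquad P:=D^{-1}A,$$
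with $\exp$ taken entry-wise. The task is to compute every entry of $PV$ to within $\epsilon$.

Their algorithm replaces $P$ by a matrix of low rank, obtained from a polynomial approximation of the exponential. Many other methods have the same outline: from $Q$ and $K$ they build a cheap linear map close to $P$, and then they apply it to each column of $V$. The next definition charges only for the second step.

**Definition 1.2** (Attention circuit). A *linear circuit* is a directed acyclic multigraph with real weights on its wires. Its sources are the inputs. Every other node is a *gate*, which computes the weighted sum of its predecessors, and $n$ distinct gates are the outputs. The *size* is the number of wires.

An *attention circuit for $Q,K$ with error $\epsilon$* is a linear circuit whose matrix $\widetilde P$ satisfies $\|\widetilde Pv-Pv\|_\infty\le\epsilon$ for all $v\in[-B,B]^n$. Its wires and weights may depend on $Q$ and $K$ arbitrarily.

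Let $\widehat P$ be the matrix computed when every weight is replaced by its absolute value. The *cancellation* of the circuit is
$$\Gamma:=\max\Big\{1,\ \max_i\sum_j\widehat P_{ij}\Big\}.$$
The circuit is *subtraction-free* if no weight is negative.

A subtraction-free circuit with error at most $B$ has $\Gamma\le2$. Sparse attention, pooling over hash buckets or clusters, and positive random features are all subtraction-free. So is the polynomial method after a shift of the inputs (Section 2.2).

We study two questions.

- **Q1.** For which $B$ can the $n^{1+o(1)}$ bound of [AS23] be improved to $n\operatorname{polylog}n$?
- **Q2.** Does almost linear cost persist at $B=c\sqrt{\log n}$ for a small constant $c$? At which constant does the cost become quadratic?

### 1.1 Our Results

Throughout, $B\ge1$ and
$$\kappa:=B^4/\ln n .$$
Our main result is that the overhead over linear size is exponential in $\kappa$.

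**Theorem 1.3** (Lower bound, informal version of Theorems 4.2 and 4.4). *For $d=\Omega(\log n)$, there are $Q,K$ for which every attention circuit with error $B/2$ and cancellation $\Gamma$ has size*
$$\Omega\big(\Gamma^{-2}\cdot n\cdot\min\{n,e^{\kappa}\}^{\Omega(1)}\big).$$
*Moreover, for every $q>0$ there is a $C$ such that, for $d\ge C\ln n$, some $Q,K$ require size*
$$(2\Gamma)^{-C}\cdot n\cdot\min\{n,e^{\kappa/4}\}^{1-q}.$$

At the inverse-polynomial error used in [AS23], the first bound also holds for random circuits that succeed with probability $1/2$ on each fixed $v$ (Corollary 4.3).

The exponent $\kappa$ is much smaller than $B^2$ when $B=o(\sqrt{\log n})$. Nevertheless it is attained.

**Theorem 1.4** (Upper bound, informal version of Theorems 3.4 and 3.5). *In every dimension, a randomized algorithm solves $\mathsf{AAttC}(n,d,B,\epsilon)$ in expected time*
$$O\big(nd\cdot e^{O(\kappa)}\cdot(B\log n/\epsilon)^2\big).$$
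*The same bound without the factor $d$ holds for the size of subtraction-free circuits. If $B=O(\sqrt{\log n})$ and $\epsilon=n^{-o(1)}$, there are also subtraction-free circuits of size $n^{1+o(1)}e^{B^2/2}$.*

Together, the two theorems locate three thresholds.

**Corollary 1.5.** *Let $d=\Omega(\log n)$ and $1/\operatorname{polylog}n\le\epsilon\le1/2$. Let $N^*$ be the worst-case size of the smallest subtraction-free attention circuit with error $\epsilon$.*

1. *$N^*\le n\operatorname{polylog}n$ if and only if $B=O((\log n\log\log n)^{1/4})$.*
2. *$N^*=n^{1+o(1)}$ if and only if $B=o(\sqrt{\log n})$.*
3. *If $d=\omega(\log n)$ and $B=\sqrt{b\ln n}$ for a constant $b$, then $N^*=n^{2-\Omega(1)}$ if and only if $b<2$.*

*If $d=\omega(\log n)$ and $\omega(\log\log n)\le\kappa\le o(\log n)$, then*
$$n\,e^{(0.25-o(1))\kappa}\le N^*\le n\,e^{0.35\kappa}.$$

By the third item, the constant $1/4$ in Theorem 1.3 cannot be increased.

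The corollary has a simple form under the usual scaling $QK^\top/\sqrt d$ with entries in $[-1,1]$. That scaling corresponds to $B=d^{1/4}$, so $\kappa=d/\ln n$. The size is quasi-linear up to $d=O(\log n\log\log n)$, almost linear for $d=o(\log^2n)$, and essentially quadratic from $d=4\ln^2n$ on.

**Scope.** The lower bounds concern the circuits of Definition 1.2. They do not cover algorithms that are nonlinear in $V$ or that use heavy cancellation, as fast matrix multiplication does. Random circuits that only succeed on each fixed $v$ are covered at inverse-polynomial error, and not at constant error. The upper bounds depend polynomially on $1/\epsilon$, so they do not replace the algorithm of [AS23] at inverse-polynomial error.

**Related Work.**

The lower bound of [AS23] rules out time $n^{2-q}$ once $d/\log n$, $B/\sqrt{\log n}$ and the error exponent exceed constants that depend on $q$. It was stated under SETH, which was refuted together with ETH in 2026 (see [MIT26]). It remains valid under the Orthogonal Vectors hypothesis [HC26]. Haverbeck et al. [HAP+26] extend it to constant error, and Gupta et al. [GHS+25] treat large entries in low dimension. Alman and Guan [AG24] reach smaller scales for Gaussian kernel sums by demanding much higher accuracy. All of these are conditional, near-quadratic bounds. They do not address the overhead in the range where almost linear time is possible.

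Provable algorithms use polynomials [AS23], hashing [ZHDK23] or coresets [SM26, LAK26, CFI+26]. As far as we know, for $d=\Theta(\log n)$ and $B\le\sqrt{\log n}$, all earlier worst-case guarantees have overhead $\exp(\Omega(B^2))$, even at constant error. At $B=(\log n)^{1/4}$ this is $\exp(\Omega(\sqrt{\log n}))$, while our overhead is polylogarithmic.

Liberty, Andoni and Kleiner [LAK26] and Chen et al. [CFI+26] show that, under Euclidean norm bounds in high dimension, a summary of the keys and values needs size about $e^{B^2}$. Our algorithm is consistent with this, since it keeps large tables and lets each query read few cells. Opazo [Opa26] proves lower bounds on the number of features in nonnegative kernel attention. Bounds on summary size or feature count do not by themselves give superlinear bounds on circuit size.

### 1.2 Technique Overview

Our algorithm compresses each query and key to $m\approx\log_2n$ random signs. It estimates $A_{ij}$ by a product of $m$ factors $1\pm\rho$, where $\rho\approx B^2/m$. The factors are independent, so the logarithm of the estimate has variance at most about $m\rho^2=\Theta(\kappa)$. Hence $e^{O(\kappa)}$ repetitions suffice. Each repetition multiplies by a Kronecker power of a $2\times2$ matrix, which takes $O(n\log n)$ operations.

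The ingredients are known: random Maclaurin features [KK12], tables indexed by $O(\log n)$ hash bits [KOR00, ZXR+21], Yates's algorithm [Yat37], and a truncation argument from importance sampling [CD18]. Our second construction sparsifies the positive Gaussian features of [CLD+21]. Its analysis is modeled on Wyner's soft covering argument [Wyn75].

The lower bound starts from a theorem of Nechiporuk [Nec69], Mehlhorn [Meh79] and Pippenger [Pip80]: a dense Boolean matrix with no large all-ones submatrix needs large monotone circuits. See [JS13] for a survey and [Cha97] for its use in range searching. That theorem does not apply directly, because $P$ has no zero entries and our circuits are approximate and signed. We prove a version that handles these issues by following a random walk backwards through the circuit.

It remains to find rows of $P$ that share little mass. Take random sign vectors $x_i,y_j$. Query $x_i$ attends mostly to keys with $\langle x_i,y_j\rangle\approx B^2$. A key that is typical for many queries has the same inner product with their average. That average has squared length at most about $2\ln n$, however the queries are selected. So only a fraction of about $\exp(-B^4/(4\ln n))$ of the keys qualifies. Random instances of this kind are standard in near neighbor lower bounds [ALRW17].

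**Roadmap.** Section 2 collects basic facts. Section 3 gives the two constructions. Section 4 proves the lower bounds and Corollary 1.5. Section 5 lists open problems.

## 2 Preliminaries

We write $M_i$ for row $i$ of a matrix $M$, and $M_i(S):=\sum_{j\in S}M_{ij}$. The *row error* of $\widetilde P$ is $\max_i\|\widetilde P_i-P_i\|_1$. An attention circuit has error $\epsilon$ exactly when its row error is at most $\epsilon/B$. Every circuit has size at least $n$, since each output has an incoming wire. Algorithms run on a real RAM with access to random numbers.

We use two standard tail bounds.

- **Hoeffding.** If $y$ has independent coordinates in $[-1,1]$, then $\Pr[\langle u,y-\mathbb Ey\rangle\ge t]\le\exp(-t^2/(2\|u\|_2^2))$ for $t>0$.
- **Chernoff.** A sum of independent indicators with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

### 2.1 Normalizing and Embedding

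**Lemma 2.1.** *Nonzero vectors $a,b$ satisfy $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le2\|a-b\|_1/\|b\|_1$.*

*Proof.* Both normalized vectors are within $\|a-b\|_1/\|b\|_1$ of $a/\|b\|_1$. ∎

**Lemma 2.2.** *Let $x_i,y_j\in[-1,1]^m$ with $m\le d$, and let $0<\lambda\le B^2\lfloor d/m\rfloor/d$. There are $Q,K\in[-B,B]^{n\times d}$ with $A_{ij}=\exp(\lambda\langle x_i,y_j\rangle)$.*

*Proof.* Repeat each coordinate $r=\lfloor d/m\rfloor$ times, pad with zeros, and scale by $\sqrt{\lambda d/r}\le B$. ∎

### 2.2 The Polynomial Method as a Circuit

**Lemma 2.3.** *If $d=O(\log n)$ and $B=o(\sqrt{\log n})$, there are subtraction-free attention circuits of size $n^{1+o(1)}$ with error $n^{-\omega(1)}$.*

*Proof.* Add $B$ to every entry of $Q$ and $K$. This multiplies the rows and columns of $A$ by positive numbers, which the circuit can undo. All scores $z$ now lie in $[0,4B^2]$.

The degree-$g$ Taylor polynomial of $e^z$ has relative error $\Pr[\mathrm{Poisson}(z)>g]\le(4eB^2/g)^g$. Write $B^2=(\ln n)/f$ with $f\to\infty$, and take $g=\lceil\ln n/\sqrt{\ln f}\rceil=o(\log n)$. The relative error is then $n^{-\omega(1)}$.

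Expanding into monomials, as in [AS23], factors the approximation into two nonnegative matrices with inner dimension $\binom{d+g}{g}=n^{o(1)}$. Normalize the rows and apply Lemma 2.1. ∎

**Remark 2.4.** Signed low-rank methods are covered as well. Suppose $\widetilde P$ has rank $r$ and row error at most $1/2$. Choose $r$ rows spanning the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. This gives a circuit of size at most $2nr$ with $\Gamma\le3r/2$.

## 3 Attention Algorithm

Section 3.1 defines a random sketch of $A$. Section 3.2 bounds its moments, and Section 3.3 bounds the number of sketches needed. Section 3.4 gives the algorithm. Section 3.5 gives a separate construction for larger $B$.

Let $m:=\lceil\log_2n\rceil$. In Sections 3.1–3.3 we assume $B^2\le m/4$ and set
$$\lambda:=B^2/m,\qquad\rho:=e^\lambda-1,\qquad\sigma:=(1+\lambda)\lambda\sqrt m .$$
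Then $\rho\le1.2\lambda\le0.3$, and
$$\sigma^2\le(1+\lambda)^2(\ln2)\,\kappa\le1.1\kappa.\tag{1}$$

### 3.1 From Bounded Entries to Random Signs

One *round* assigns a sign to every query and every key, as follows.

1. Draw an integer $p\ge1$ with probability $\lambda^p/(p!\,\rho)$.
2. Draw $k_1,\dots,k_p\in[d]$ uniformly and independently.
3. Given these choices, draw independent signs $a_i,b_j\in\{\pm1\}$ with means $\prod_{h\le p}(Q_{i,k_h}/B)$ and $\prod_{h\le p}(K_{j,k_h}/B)$.

A *sketch* consists of $m$ independent rounds, with signs $a_{il},b_{jl}$ in round $l$. It defines the positive matrix
$$A'_{ij}:=\prod_{l=1}^m(1+\rho\,a_{il}b_{jl}).$$

**Lemma 3.1.** *We have $\mathbb EA'=A$. The matrix $A'$ has a subtraction-free circuit of size $O(n\log n)$, which can be built in expected time $O(n\log n)$.*

*Proof.* Let $z=\langle Q_i,K_j\rangle/(dB^2)$. In one round, $\mathbb E[a_ib_j\mid p]=z^p$. Therefore
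$$\mathbb E[1+\rho a_ib_j]=1+\sum_{p\ge1}\frac{(\lambda z)^p}{p!}=e^{\lambda z}=A_{ij}^{1/m}.$$
The rounds are independent, so $\mathbb EA'_{ij}=A_{ij}$.

To compute $A'v$, use a table indexed by $\{\pm1\}^m$. Add $v_j$ to cell $(b_{j1},\dots,b_{jm})$ for each $j$. Multiply the table by
$$\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix}^{\otimes m},$$
one coordinate at a time. Output $i$ then reads cell $(a_{i1},\dots,a_{im})$. This uses $2n+2m2^m=O(n\log n)$ wires, all with positive weights. A round takes time $O(np)$, and $\mathbb Ep=\lambda e^\lambda/\rho\le2$. ∎

### 3.2 Moments of a Sketch

**Lemma 3.2.** *Let $Z=A'_{ij}/A_{ij}$. For every real $r\ge1$, we have $\mathbb EZ^r\le\exp(r(r-1)\sigma^2/2)$.*

*Proof.* The variable $Z$ is a product of $m$ independent copies of a positive variable $Y$ with mean $1$. The values of $\ln Y$ lie in an interval of length
$$2\beta:=\ln\frac{1+\rho}{1-\rho}=2\lambda-\ln(1-\rho^2)\le2\lambda+\frac{\rho^2}{1-\rho^2}\le2\lambda+2\lambda^2 .$$
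Hence $m\beta^2\le\sigma^2$.

Let $\psi(r)=\ln\mathbb EY^r$. Its second derivative is the variance of $\ln Y$ under a reweighted distribution, so $\psi''\le\beta^2$. Thus $\psi(r)-\beta^2r(r-1)/2$ is concave. It vanishes at $r=0$ and $r=1$, so it is nonpositive for $r\ge1$. Multiplying by $m$ gives the claim. ∎

### 3.3 From Sketches to Rows of $P$

For $\delta\in(0,1]$, put $u:=\sqrt{2\ln(32/\delta)}$ and
$$M:=\min\{e^{\sigma^2},\ e^{\sigma^2/2+\sigma u}\},\qquad t:=\lceil256M/\delta^2\rceil.\tag{2}$$

**Lemma 3.3.** *Let $\overline A$ be the average of $t$ independent sketches, and let $\overline P$ be $\overline A$ with its rows normalized to sum to $1$. For each $i$, we have $\|\overline P_i-P_i\|_1\le\delta$ with probability at least $3/4$.*

*Proof.* Fix an entry and let $Z$ be as in Lemma 3.2. We first split $Z=Z_1+Z_2$ into nonnegative parts with $\mathbb EZ_1^2\le M$ and $\mathbb EZ_2\le\delta/32$.

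If $M=e^{\sigma^2}$, take $Z_1=Z$ and use Lemma 3.2 with $r=2$. Otherwise take $Z_1=Z\cdot\mathbf 1[Z\le M]$. Then $\mathbb EZ_1^2\le M\,\mathbb EZ=M$. With $h=u/\sigma$, Lemma 3.2 gives
$$\mathbb EZ_2\le M^{-h}\,\mathbb EZ^{1+h}\le\exp(-h\sigma u+h^2\sigma^2/2)=e^{-u^2/2}=\delta/32 .$$

It follows that
$$\mathbb E|\overline A_{ij}-A_{ij}|\le\big(\sqrt{M/t}+2\delta/32\big)A_{ij}\le(\delta/8)A_{ij}.$$
By Markov's inequality, $\|\overline A_i-A_i\|_1\le(\delta/2)\|A_i\|_1$ with probability at least $3/4$. Now apply Lemma 2.1. ∎

### 3.4 Main Upper Bound

> **Algorithm 1.** Input: $Q,K,V,B,\epsilon$ with $B^2\le m/4$.
>
> 1. Set $\delta=\epsilon/B$ and $R=\lceil16\ln n\rceil$. Define $t$ by (2).
> 2. For $r=1,\dots,R$: draw $t$ sketches and call their average $\overline A$. Using Lemma 3.1, compute $\overline AV$ and $\overline A\mathbf 1_n$. Set $T^{(r)}=\operatorname{diag}(\overline A\mathbf 1_n)^{-1}\overline AV$.
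> 3. Return the entry-wise median of $T^{(1)},\dots,T^{(R)}$.

**Theorem 3.4.** *Let $B^2\le m/4$ and $0<\epsilon\le B$. Define $M\le e^{1.1\kappa}$ by (2) with $\delta=\epsilon/B$. Algorithm 1 runs in expected time $O(ndM(B\log n/\epsilon)^2)$. With probability at least $1-1/n$, its output is correct for all $V\in[-B,B]^{n\times d}$ simultaneously. There is also a subtraction-free attention circuit with error $\epsilon$ and size $O(nM(B\log n/\epsilon)^2)$.*

*Proof.* There are $Rt$ sketches, each applied to $d+1$ vectors. This gives the running time.

Call a repetition *good for $i$* if its matrix satisfies $\|\overline P_i-P_i\|_1\le\delta$. By Lemma 3.3 and Hoeffding's inequality, at most half of the repetitions are good for $i$ with probability at most $e^{-R/8}\le n^{-2}$. So with probability at least $1-1/n$, every row has a strict majority of good repetitions. This event does not depend on $V$. When it holds, every median is within $\delta B=\epsilon$ of the correct value.

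For the circuit, fix such an outcome and wire each output $i$ to one repetition that is good for $i$. The normalizing factors depend only on $Q$, $K$ and the fixed outcome, so they are positive weights. ∎

If $B^2>m/4$, then $n\le e^{8\kappa}$. In that case direct evaluation of $PV$ already meets the first two bounds of Theorem 1.4.

### 3.5 Subquadratic Circuits up to $\sqrt{2\ln n}$

The next theorem bounds circuit size only. We make no claim about the time needed to find the circuit.

**Theorem 3.5.** *For all $Q,K\in[-B,B]^{n\times d}$ and $\delta\in(0,1/2]$, there is a subtraction-free circuit with row error at most $\delta$ and size*
$$O\Big(n\,\delta^{-3}\log^2(n/\delta)\cdot\exp\big(B^2/2+B\sqrt{2\ln(80/\delta)}\big)\Big).$$

*Proof.* Put
$$\zeta=\delta/80,\qquad\ell=\lceil\log_2(n/\zeta)\rceil,\qquad W=\exp\big(B^2/2+B\sqrt{2\ln(1/\zeta)}\big).$$
Let $U$ be any set of $r\ge1$ rows. We build a circuit of size at most $24nW\ell/\zeta^3$ that approximates at least half of these rows to within $\delta$. Repeating on the remaining rows, $O(\log n)$ times in all, proves the theorem.

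**Step 1: rank-one pieces.** Let $x_i=Q_i/\sqrt d$ and $y_j=K_j/\sqrt d$. These have Euclidean norm at most $B$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. For $i\in U$ and $j\in[n]$, define
$$H_{ij}(w):=P_{ij}\,\gamma(w-x_i-y_j)=f_i(w)\,g_j(w)\,\gamma(w),$$
where
$$f_i(w)=e^{\langle x_i,w\rangle-\|x_i\|_2^2/2}/D_{ii},\qquad g_j(w)=e^{\langle y_j,w\rangle-\|y_j\|_2^2/2}.$$
Each $H(w)$ is a positive rank-one matrix, and $\int H_{ij}(w)\,dw=P_{ij}$. We regard $H$ as a measure on triples $(i,j,w)$, of total mass $r$.

For each $w$, discard the rows with $f_i(w)\le(\zeta/n)\sum_{i'\in U}f_{i'}(w)$. Split the others dyadically into at most $\ell$ classes, on each of which $f_i(w)$ varies by a factor of at most $2$. Treat the columns in the same way, using $g_j(w)$. The discarded triples have mass at most $2\zeta r$.

A *block* is a triple $(w,I,J)$, where $I$ is a nonempty row class and $J$ is a nonempty column class for $w$. Write $\mu(w,I,J)=\sum_{i\in I,j\in J}H_{ij}(w)$.

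**Step 2: most of the mass lies in large blocks.** Let $\theta=\zeta r/(nW\ell)$. Call $(i,j,w)$ *good* if it is not discarded and its classes satisfy $P_{ij}\min\{|I|,|J|\}\ge\theta$.

Given $i$ and $j$, the vector $z=w-x_i-y_j$ is standard Gaussian under the normalized measure $H$. The ratio
$$\frac{\gamma(w-x_i-y_j)}{\gamma(w-x_i)}=\exp\big(\langle y_j,z\rangle+\|y_j\|_2^2/2\big)$$
therefore exceeds $W$ with probability at most $\zeta$. So the undiscarded triples with $P_{ij}|J|<\theta$ have mass at most
$$\zeta r+\sum_{i\in U}\int W\gamma(w-x_i)\sum_J\sum_{j\in J}\frac{\theta}{|J|}\,dw\le\zeta r+rW\ell\theta\le2\zeta r .$$
Exchanging the roles of rows and columns, those with $P_{ij}|I|<\theta$ have mass at most $\zeta r+nW\ell\theta=2\zeta r$.

Let $e_{ij}$ be the mass of the triples $(i,j,\cdot)$ that are not good. We have shown that $\sum_{ij}e_{ij}\le6\zeta r$.

**Step 3: sampling blocks.** Let $\tau=8/(\theta\zeta^2)$. Draw a Poisson process of blocks with intensity $\tau\mu(w,I,J)/(|I|+|J|)$. For each sampled block, add one gate that reads the inputs in $J$ and feeds the outputs in $I$. Since $H(w)$ has rank one, we can choose positive weights so that this gate adds
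$$c_{ij}(w)=\frac{H_{ij}(w)\,(|I|+|J|)}{\tau\,\mu(w,I,J)}\le\frac4\tau\Big(\frac1{|I|}+\frac1{|J|}\Big)$$
to each entry $(i,j)\in I\times J$. The gate uses $|I|+|J|$ wires, so the expected size is at most $\tau r=8nW\ell/\zeta^3$.

A sum over a Poisson process has mean $\int c$ and variance $\int c^2$, both taken against the intensity. For a good triple, $c_{ij}(w)\le8P_{ij}/(\tau\theta)=\zeta^2P_{ij}$. Hence the contribution of good triples to $\widetilde P_{ij}$ has mean $P_{ij}-e_{ij}$ and variance at most $\zeta^2P_{ij}^2$. The remaining contribution is nonnegative and has mean at most $e_{ij}$. Therefore
$$\mathbb E\sum_{i\in U}\|\widetilde P_i-P_i\|_1\le\sum_{ij}(\zeta P_{ij}+2e_{ij})\le13\zeta r .$$

By Markov's inequality, some outcome has size at most $24nW\ell/\zeta^3$ and total error at most $39\zeta r<\delta r/2$. In that outcome, at least half of the rows have error at most $\delta$. ∎

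## 4 Hardness

Section 4.1 gives a condition on a stochastic matrix that forces large circuits. Section 4.2 verifies it for attention in every logarithmic dimension, and Section 4.3 extends the resulting bound to random circuits. Section 4.4 obtains the constant $1/4$. Section 4.5 derives the three thresholds.

### 4.1 From Small Intersections to Large Circuits

**Lemma 4.1.** *Let $P$ be a row-stochastic matrix with $n$ rows and any number of columns. Let $s\ge2$ be an integer and let $\theta>0$. Suppose that sets of columns $S_1,\dots,S_n$ satisfy:*

1. *$P_i(S_i)\ge3/4$ for all $i$;*
2. *$P_{ij}\le\theta$ for all $i$ and all $j\in S_i$;*
3. *$P_{i_1}(S_{i_1}\cap\dots\cap S_{i_s})\le\theta$ for all distinct $i_1,\dots,i_s$.*

*Then every linear circuit with row error at most $1/2$ and cancellation at most $\Gamma$ has size*
$$N\ge\frac{n}{6s\,(22\Gamma)^s\,\theta}.$$

*Proof.* Replace every weight by its absolute value. The new circuit computes $\widehat P$, which is entry-wise at least $|\widetilde P|$ and has row sums at most $\Gamma$. Delete all gates that compute zero; no output is deleted. Replace each gate with more than two incoming wires by a chain of gates with two. There are now at most $N$ gates, each with at most two predecessors.

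**A random walk.** Each node $g$ computes a linear form $c_g\nu_g$, where $c_g>0$ and $\nu_g$ is a probability distribution on the inputs. Consider the walk that moves from a gate $g$ back along a wire of weight $w$ to a node $h$ with probability $wc_h/c_g$. By induction, the walk started at $g$ ends at an input with distribution $\nu_g$.

Fix a row $i$. Let $\nu$ be the distribution of output $i$, so that $\nu\ge\widehat P_i/\Gamma$. Start the walk at this output, and let $J$ be the input where it ends. If $J\notin S_i$, reject. Otherwise accept with probability $\min\{1,P_{iJ}/(\Gamma\nu(J))\}$. Then
$$\Pr[\text{accept and }J=j]=\mathbf 1[j\in S_i]\cdot\min\{\nu(j),\,P_{ij}/\Gamma\}.\tag{3}$$
We have $\min\{\widehat P_{ij},P_{ij}\}\ge P_{ij}-|\widetilde P_{ij}-P_{ij}|$. Summing (3) and using condition 1 gives
$$\Pr[\text{accept}]\ge\frac{3/4-1/2}{\Gamma}=\frac1{4\Gamma}.\tag{4}$$

**Owners of a gate.** Let $\eta=1/(8\Gamma)$. For each gate $g$ we build a set $O_g$ of rows, called its *owners*, starting from the empty set. At each stage, let $X_g$ be the set of columns that lie in at least $s-1$ of the sets $S_{i'}$ with $i'\in O_g$. While some row $i'\notin O_g$ has $\nu_g(S_{i'}\setminus X_g)>\eta$, add such a row to $O_g$.

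Each addition increases
$$\sum_j\nu_g(j)\min\big\{s-1,\ |\{i'\in O_g:j\in S_{i'}\}|\big\}$$
by more than $\eta$, and this quantity is at most $s-1$. So the process stops with $|O_g|\le(s-1)/\eta$. At that point, every $i\notin O_g$ satisfies
$$\nu_g(S_i\setminus X_g)\le\eta\qquad\text{and}\qquad P_i(S_i\cap X_g)\le(22\Gamma)^{s-1}\theta.\tag{5}$$
The first inequality is the stopping rule. For the second, $X_g$ is a union of $\binom{|O_g|}{s-1}\le(e/\eta)^{s-1}\le(22\Gamma)^{s-1}$ intersections of $s-1$ sets, and condition 3 applies to each.

An input node $j$ has no owners, and we put $X_j=\{j\}$. By condition 2, (5) holds for input nodes too.

**Every row owns many gates.** Suppose row $i$ owns $k_i$ gates. Let $G$ be the first node on the walk from output $i$ that $i$ does not own. This node is either the output itself or a predecessor of a gate owned by $i$. So it takes at most $2k_i+1$ values.

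Given $G=g$, the endpoint $J$ has distribution $\nu_g$. The first part of (5) therefore gives
$$\Pr[\text{accept and }J\notin X_G]\le\eta .$$
For each possible value $g$ of $G$, equation (3) and the second part of (5) give
$$\Pr[\text{accept and }J\in X_g]\le(22\Gamma)^{s-1}\theta/\Gamma .$$
Combining these two bounds with (4),
$$2k_i+1\ge\frac1{8(22\Gamma)^{s-1}\theta}.$$

Finally, sum over $i$. Each gate has at most $8(s-1)\Gamma$ owners, and $n\le N$. Hence
$$\frac{n}{8(22\Gamma)^{s-1}\theta}\le16(s-1)\Gamma N+n\le16s\Gamma N .$$
The lemma follows because $128/22<6$. ∎

### 4.2 Hardness in Every Logarithmic Dimension

**Theorem 4.2.** *For every $c\in(0,1]$ there is a $c'>0$ such that the following holds for all sufficiently large $n$, all $d\ge c\ln n$ and all $B\ge1$. There are $Q,K\in[-B,B]^{n\times d}$ for which every attention circuit with error $B/2$ and cancellation at most $\Gamma$ has size at least*
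$$\frac{n\cdot\min\{n,e^\kappa\}^{c'}}{12000\,\Gamma^2}.$$

*Proof.* Let $m$ be an even integer in $[\frac c2\ln n,\ c\ln n]$. Set
$$h=\lceil4e^{8/c}\rceil,\qquad\lambda=\min\Big\{\frac12,\frac{B^2}{2m}\Big\},\qquad\rho=\tanh\lambda .$$
Then $\lambda/2\le\rho\le1/2$, and so
$$\rho^2m\ge\frac{\min\{m,B^4/m\}}{16}\ge\frac c{32}\min\{\ln n,\kappa\}.\tag{6}$$

**Queries.** At most $2^{m/2}h^{m/4}$ words of $\mathbb Z_h^{m/2}$ lie at Hamming distance less than $m/4$ from a given word. A greedy choice therefore gives at least $(h/4)^{m/4}\ge n$ words at pairwise distance at least $m/4$. Keep $n$ of them, and replace each symbol $a$ by the pair $(\cos(2\pi a/h),\sin(2\pi a/h))$. Distinct pairs are at distance at least $4/h$. We obtain $u_1,\dots,u_n\in[-1,1]^m$ with
$$\|u_i\|_2^2=\frac m2,\qquad\langle u_i,u_{i'}\rangle\le\frac m2-\frac{2m}{h^2}\quad(i\ne i').\tag{7}$$
Define $x_i\in[-1,1]^m$ by $\tanh(\lambda x_{il})=\rho u_{il}$.

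**Keys.** Use every point of $\{\pm1\}^m$ either $\lfloor n/2^m\rfloor$ or $\lceil n/2^m\rceil$ times, for $n$ keys in total. Since $\lfloor d/m\rfloor\ge d/(2m)$, Lemma 2.2 gives $Q,K$ with $A_{ij}=\exp(\lambda\langle x_i,y_j\rangle)$.

Take any attention circuit for $Q,K$, and merge the inputs that belong to equal keys. Let $P'$ be the $n\times2^m$ matrix obtained by adding the corresponding columns of $P$. The merged circuit has the same size and cancellation. Its row error for $P'$ is at most $1/2$.

Let $\mu_i$ be the distribution on $\{\pm1\}^m$ proportional to $\exp(\lambda\langle x_i,y\rangle)$. It is a product distribution with mean $\rho u_i$. The multiplicities of the keys differ by a factor of at most $2$, so $P'_i\le2\mu_i$ entry-wise.

**Checking Lemma 4.1.** Put
$$\Delta=\frac{\rho m}{h^2},\qquad S_i=\Big\{y:\langle u_i,y\rangle\ge\frac{\rho m}2-\Delta\Big\},\qquad\theta=2e^{-\Delta^2/m}=2e^{-\rho^2m/h^4}.$$
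By (7), the mean of $\langle u_i,y\rangle$ is $\rho m/2$ under $\mu_i$. Under $\mu_{i'}$ with $i'\ne i$, it is at most $\rho m/2-2\Delta$. Hoeffding's inequality gives
$$P'_i(S_i)\ge1-\theta,\qquad P'_{i'}(S_i)\le\theta .$$
Also, every entry of $P'$ is at most $2(3/4)^m\le\theta$.

If $\theta\le1/4$, Lemma 4.1 with $s=2$ gives
$$N\ge\frac{n\,e^{\rho^2m/h^4}}{12000\,\Gamma^2}.$$
If $\theta>1/4$, the same inequality follows from $N\ge n$. By (6), we may take $c'=c/(32h^4)$. ∎

### 4.3 Randomized Circuits

**Corollary 4.3.** *Fix $a>0$ and $0<c\le\min\{1,a\}$. Let $n$ be sufficiently large, and let $Q,K$ be as in Theorem 4.2. Suppose a random circuit always has size at most $N$ and cancellation at most $\Gamma$. Suppose also that, for each $v\in[-1,1]^n$,*
$$\Pr\big[\|\widetilde Pv-Pv\|_\infty\le n^{-a}\big]\ge1/2 .$$
*Then $N$ obeys the lower bound of Theorem 4.2.*

*Proof.* Draw independent uniform values $\xi_y\in[-1,1]$ for $y\in\{\pm1\}^m$, and set $v_j=\xi_{y_j}$. By averaging, some fixed circuit succeeds with probability at least $1/2$ over $\xi$. Merge its inputs as before. Let $z$ be the difference between one of its rows and the corresponding row of $P'$.

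If $z\neq0$, condition on all coordinates of $\xi$ except one where $|z_y|$ is largest. This shows that
$$1/2\le\Pr[|\langle z,\xi\rangle|\le n^{-a}]\le n^{-a}/\|z\|_\infty .$$
Hence $\|z\|_1\le2^{m+1}n^{-a}\le2n^{-0.3a}\le1/2$. The merged circuit thus has row error at most $1/2$, and the proof of Theorem 4.2 applies. ∎

Combine this with Lemma 2.3, for $d=\Theta(\log n)$ and $\epsilon=n^{-a}$. The condition $B=o(\sqrt{\log n})$ of [AS23] is then necessary and sufficient for almost linear size, among all random circuits with cancellation $n^{o(1)}$.

### 4.4 The Sharp Constant

**Theorem 4.4.** *For every $q\in(0,1)$ there is a $C$ such that the following holds for all $n\ge C$, all $d\ge C\ln n$ and all $B\ge1$. There are $Q,K\in[-B,B]^{n\times d}$ for which every attention circuit with error $B/2$ and cancellation at most $\Gamma$ has size at least*
$$(2\Gamma)^{-C}\cdot n\cdot\min\{n,e^{\kappa/4}\}^{1-q}.$$

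*Proof.* Set
$$\eta=\frac q{10},\qquad m=\Big\lceil\frac{8\ln n}\eta\Big\rceil,\qquad s=\Big\lceil\frac6{\eta^3}\Big\rceil,$$
$$L=(1-\eta)\min\{B^2,2\ln n\},\qquad\lambda=\frac Lm,\qquad\kappa'=\frac{L^2}{\ln n}.$$
Then
$$\kappa'=(1-\eta)^2\min\{\kappa,4\ln n\},\qquad\lambda\le\frac\eta4,\qquad\frac{\eta\kappa'}9\le\frac{L^2}m\le\frac{\eta\kappa'}8.\tag{8}$$
If $\kappa'<100/\eta^3$, the claim follows from $N\ge n$ once $C$ is large. So assume $\kappa'\ge100/\eta^3$.

For large $C$ we have $d\ge m/\eta$, and hence $\lfloor d/m\rfloor/d\ge(1-\eta)/m$. By Lemma 2.2 we may take $A_{ij}=\exp(\lambda\langle x_i,y_j\rangle)$ for any $x_i,y_j\in\{\pm1\}^m$. We choose these vectors independently and uniformly.

**Step 1: averages of queries are short.** Let $X$ be a sum of $s$ uniform signs, and let $g$ be an independent standard Gaussian. Then
$$\mathbb E\,e^{(1-\eta)X^2/(2s)}=\mathbb E\,e^{gX\sqrt{(1-\eta)/s}}\le\mathbb E\,e^{(1-\eta)g^2/2}=\eta^{-1/2}.$$
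Let $\bar x$ be the average of $s$ queries with distinct indices. Applying this bound in each coordinate, Markov's inequality gives
$$\Pr\Big[\|\bar x\|_2^2\ge\frac{2\ln n}{(1-\eta)^2}\Big]\le\eta^{-m/2}n^{-s/(1-\eta)}\le n^{4.5/\eta^2-s-s\eta}\le n^{-s-1}.$$
There are at most $n^s$ such averages. We fix queries for which all of them satisfy
$$\|\bar x\|_2^2\le\frac{2\ln n}{(1-\eta)^2}.\tag{9}$$

**Step 2: typical keys.** Define
$$w_{ij}=\frac{A_{ij}}{(\cosh\lambda)^m},\qquad S_i=\{j:(1-2\eta)L\le\langle x_i,y_j\rangle\le2L\}.$$
We have $\mathbb Ew_{ij}=1$. Reweighting the law of $y_j$ by $w_{ij}$ gives a product distribution. Under it, $\langle x_i,y_j\rangle$ has mean $m\tanh\lambda\in[(1-\eta)L,L]$. By Hoeffding's inequality and (8),
$$\mathbb E\big[w_{ij}\mathbf 1[j\notin S_i]\big]\le2e^{-\eta^2L^2/(2m)}\le2e^{-\eta^3\kappa'/18}\le0.01 .$$

Next, $\mathbb Ew_{ij}^4\le(\cosh4\lambda)^m\le e^{8L^2/m}\le n^{4\eta}$. Each of $\sum_jw_{ij}$ and $\sum_jw_{ij}\mathbf 1[j\in S_i]$ is a sum of $n$ independent terms, so its fourth central moment is $O(n^{2+4\eta})$. It therefore deviates from its mean by more than $0.09n$ with probability $O(n^{-1.6})$. By a union bound, with probability $1-o(1)$, every $i$ satisfies
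$$0.9n\le\sum_{j\in S_i}w_{ij}\le\sum_jw_{ij}\le1.1n .$$
On this event,
$$P_i(S_i)\ge\frac9{11},\qquad P_{ij}\le\frac{e^{2\lambda L}}{0.9n}\le\frac{e^{\eta\kappa'/4}}{0.9n}\quad(j\in S_i).\tag{10}$$

**Step 3: intersections are small.** Fix $s$ distinct indices, and let $\bar x$ be the average of their queries. If $j$ lies in all $s$ of their sets, then $\langle\bar x,y_j\rangle\ge(1-2\eta)L$. By (9) and Hoeffding's inequality, this has probability at most
$$\exp\big(-(1-2\eta)^2(1-\eta)^2\kappa'/4\big)\le p:=e^{-(1-6\eta)\kappa'/4}.$$
Since $\kappa'\le4\ln n$, we have $np\ge n^{6\eta}$. By the Chernoff bound, all intersections of $s$ sets have at most $2np$ elements, except with probability $n^se^{-np/3}=o(1)$.

**Step 4: conclusion.** Fix keys for which the events of Steps 2 and 3 both hold. By (10) and $np\ge1$, all three conditions of Lemma 4.1 hold with
$$\theta=3p\,e^{\eta\kappa'/4}=3e^{-(1-7\eta)\kappa'/4}\le3\min\{n,e^{\kappa/4}\}^{-(1-q)}.$$
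The last step uses (8) and $(1-7\eta)(1-\eta)^2\ge1-q$. Therefore
$$N\ge\frac{n\cdot\min\{n,e^{\kappa/4}\}^{1-q}}{18s\,(22\Gamma)^s}.$$
Since $\Gamma\ge1$, the denominator is at most $(2\Gamma)^C$ for a constant $C$ depending only on $q$. ∎

### 4.5 Proof of Corollary 1.5

A subtraction-free circuit with error at most $1/2$ has row error at most $1/2$ and $\Gamma\le3/2$. Theorems 3.4 and 4.2, together with the trivial circuit of size $n^2$, give
$$\Omega\big(n\min\{n,e^\kappa\}^{c'}\big)\le N^*\le n\,e^{8\kappa}\operatorname{polylog}n .$$
So $N^*$ is quasi-linear exactly when $\kappa=O(\log\log n)$, and almost linear exactly when $\kappa=o(\log n)$. These are items 1 and 2.

Now let $d=\omega(\log n)$, so that Theorem 4.4 applies with every fixed $q$. For $B=\sqrt{b\ln n}$, it combines with Theorem 3.5 to give
$$n^{1+\min\{1,\,b^2/4\}-o(1)}\le N^*\le n^{1+\min\{1,\,b/2\}+o(1)}.$$
Both exponents reach $2$ exactly at $b=2$. This is item 3.

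Finally, suppose $\omega(\log\log n)\le\kappa\le o(\log n)$. The lower bound is Theorem 4.4. In (1) and (2) we have $\lambda=o(1)$ and $u^2=O(\log\log n)=o(\kappa)$. Hence $M\le\exp((\tfrac12\ln2+o(1))\kappa)$. The polylogarithmic factors in Theorem 3.4 are $e^{o(\kappa)}$, and $\tfrac12\ln2<0.35$. ∎

## 5 Conclusion

For circuits with little cancellation and moderate accuracy, the overhead of attention is exponential in $B^4/\log n$. This confirms the almost linear threshold of [AS23] within the model, with no complexity assumption. It also reveals a quasi-linear threshold near $(\log n)^{1/4}$ and places the quadratic threshold at $\sqrt{2\ln n}$.

Three questions remain open.

1. For $B=o(\sqrt{\log n})$, where between $1/4$ and $\frac12\ln2$ does the coefficient of $\kappa$ lie?
2. What is the optimal overhead at inverse-polynomial error?
3. Can an unrestricted algorithm run in almost linear time at $B=c\sqrt{\log n}$ for some constant $c>0$?
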